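\documentclass[a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\eK}{\mathbf K}
\newcommand{\eE}{\mathbf E}
\newcommand{\dd}{\mathsf d}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Res}{Res}

\title[Constant thresholds and closed formulas on the N-graph]{Constant thresholds and closed formulas for stochastic matching on the `N-graph': an exact criterion and a lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

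\begin{abstract}
Jean and Moyal proved that a threshold policy is optimal for the discounted matching model on the `N-graph' with single arrivals, for linear holding costs such that $c_2\le c_0$ and $c_1\le c_3$. Their policy has one unspecified threshold for each value of the imbalance of the buffer. For the same costs and positive arrival rates, we determine the limits of two improvements of this result. First, we give a necessary and sufficient condition, expressible by radicals, for a constant threshold to be optimal. For uniform arrivals and discount factors above $0.9243\ldots$, it fails whenever $c_1+c_2>0$. Second, the thresholds have no elementary formula: no algorithm that always terminates, and uses exact real arithmetic, elementary functions and roots of polynomials, computes an optimal action, even for uniform arrivals and one fixed state with three items. Five complete elliptic integrals, given as extra inputs, are enough to compute all the thresholds.
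\end{abstract}

\maketitle

\section{Introduction}

In the general stochastic matching (GM) model of \cite{MM16}, items of finitely many classes arrive one at a time, and a graph on the classes says which pairs may leave together. A controller who pays for each waiting item must choose between clearing a pair now and saving its members for better partners. In the earlier bipartite matching (BM) model \cite{CKW09,BGM13}, one item arrives on each side of a bipartite graph at every step, so that the two sides of the buffer stay balanced.

Most results on holding costs in these models are asymptotic: see \cite{GW14} for a finite horizon, and \cite{BM15} and the recent \cite{NBM26} for bounded regret in heavy traffic. Hardness results have been obtained for related reward problems, in which the graph is part of the input \cite{TY26,YV26}. The basic test case for exact optimization is the path on four nodes, or `N-graph'. For the BM model on this graph, Cadas, Bu\v{s}i\'c and Doncel \cite{CBD19,CDB22} showed that it is optimal to serve the two pendant edges first, and to apply \emph{one} threshold to the middle edge. For the average cost, they also computed this threshold in closed form. Jean and Moyal \cite{JM24} then treated the discounted GM model. Their optimal policy has \emph{a family} of thresholds $(t_i)_{i\in\Z}$, indexed by the imbalance between the two sides, and their proof does not give the values of the $t_i$.

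The comparison suggests two improvements of \cite{JM24}: to make the threshold independent of the imbalance, and to give a formula for it. We determine how far each can go, for the costs of \cite{JM24} and positive arrival rates. Theorem \ref{thm:constant} characterizes the parameters for which a constant threshold is optimal. In particular, it says exactly when the greedy policy with priority to the pendant edges is optimal. Theorem \ref{thm:example} works out the example of uniform arrivals. With unit costs, as the discount factor increases, the optimal policy changes first at an algebraic number and then at a transcendental one. Theorem \ref{thm:lower} is the lower bound: no finite computation with elementary functions gives an optimal action for all values of the parameters. It also shows that complete elliptic integrals are the only obstruction.

The proofs draw on three existing lines of work. We split the control problem into stopping problems, as is classical for monotone followers \cite{KS84}. These lead to lattice walks that avoid a quadrant. Bousquet-M\'elou \cite{Bou16} discovered that the generating function of such simple walks is algebraic when they start at a neighbour of the corner of the forbidden quadrant, and has a transcendental part when they start diagonally from it. Raschel and Trotignon \cite{RT19} gave an analytic approach, and Elvey Price \cite{EP22} solved the problem for arbitrary weights and starting points. This phenomenon underlies our results, and we do not claim it as new. We give a short derivation suited to the sums that we need, on a three-sheeted surface familiar from multiple orthogonal polynomials \cite{ADY20}. Finally, the lower bound uses the method of differential forms of Ax \cite{Ax71} and Rosenlicht \cite{Ros76}; see \cite{Ris76,Sin77} for earlier results excluding implicit elementary relations.

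Section \ref{sec:model} recalls the model, and Section \ref{sec:results} states the three theorems. They are proved in Sections \ref{sec:proof1}, \ref{sec:proof2} and \ref{sec:proof3}, respectively.

\section{Preliminary}\label{sec:model}

\subsection{Notation}
We write $\N=\{0,1,\ldots\}$, $\one=(1,1)$ and $x^\pm=\max(\pm x,0)$. The set $\Z^2$ is ordered coordinatewise, and $\Sigma\subset\Z^2$ is an \emph{up-set} if $\Sigma+\N^2\subset\Sigma$. The Riemann sphere is $\wh\CC$, and contours are oriented counterclockwise. We denote by $[w^{-1}]F$ the coefficient of $w^{-1}$ in the expansion of $F$ at infinity. For $0<k<1$,
\[
\eK(k)=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1-k^2\sin^2\vartheta}},\qquad
\eE(k)=\int_0^{\pi/2}\sqrt{1-k^2\sin^2\vartheta}\,d\vartheta .
\]

\subsection{The matching model}
The classes are $0,1,2,3$, and the edges are $\ell_1=\{0,1\}$, $\ell_2=\{1,2\}$ and $\ell_3=\{2,3\}$. At time $n$ the buffer is in a state $X_n\in\N^4$. The controller removes any number of disjoint pairs of items along edges, which leaves $Y_n\in\N^4$. Then $X_{n+1}=Y_n+A_{n+1}$, where the $A_n$ are IID and consist of a single $i$-item with probability $\mu_i$. A \emph{policy} is any non-anticipating, possibly randomized, way of making these decisions.

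Throughout, all the $\mu_i$ are positive, $0<\gamma<1$, and the holding cost $c(\x)=\sum_ic_ix_i$ is \emph{admissible} in the sense of \cite{JM24}:
\[
0\le c_2\le c_0,\qquad 0\le c_1\le c_3 .
\]
We set
\[
B_1=c_0+c_1,\qquad B_2=c_2+c_3,\qquad C=c_1+c_2,
\]
so that $0\le C\le\min(B_1,B_2)$. A policy $\pi$ is \emph{optimal} if it minimizes
\[
v^\pi(\x)=\sum_{n\ge0}\gamma^n\,\E^\pi_\x[c(X_n)]
\]
for every initial state $\x\in\N^4$. The minimum is denoted by $v(\x)$.

\section{Exact optimization of the `N-graph' model}\label{sec:results}

\subsection{Threshold-type and reserve policies}

\begin{definition}
Let $t_i\in\N\cup\{\infty\}$, $i\in\Z$. In state $\x$, the \emph{threshold policy} $(t_i)$ makes all possible matches on $\ell_1$ and $\ell_3$, and then
\[
\big(\min(x_1-x_0,\,x_2-x_3)-t_i\big)^+
\]
matches on $\ell_2$, where $i=(x_1-x_0)-(x_2-x_3)$ is the imbalance.
\end{definition}

Theorem 1 of \cite{JM24} says that some threshold policy is optimal. We single out the simplest ones.

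\begin{definition}
For $a\in\N^2$, the \emph{reserve policy} $\pi^a$ has thresholds $t_i=\max(a_1-i^+,a_2-i^-)$. After serving $\ell_1$ and $\ell_3$, it matches on $\ell_2$ as long as more than $a_1$ items of class $1$ and more than $a_2$ items of class $2$ remain.
\end{definition}

Thus $\pi^{(t,t)}$ is the policy with constant threshold $t$, and $\pi^{(0,0)}$ is the \emph{greedy} policy.

\subsection{Two algebraic constants}\label{sec:constants}
Our criterion involves two numbers $\Theta_1,\Theta_2$ that depend only on $(\mu,\gamma)$. They will turn out to be discounted fractions of time spent by a random walk in two half-planes. Set
\begin{align*}
\alpha_1&=\gamma\sqrt{\mu_0\mu_1},&\delta_1&=\gamma(\mu_1-\mu_0),&w_1&=\gamma(\mu_0+\mu_1),\\
\alpha_2&=\gamma\sqrt{\mu_2\mu_3},&\delta_2&=\gamma(\mu_2-\mu_3),&w_2&=1-\gamma(\mu_2+\mu_3),
\end{align*}
and let $I_1=[-2\alpha_1,2\alpha_1]$ and $I_2=[1-2\alpha_2,1+2\alpha_2]$. We have
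\[
2\alpha_1\le w_1<w_2\le1-2\alpha_2,\qquad w_2-w_1=1-\gamma .
\]
Let
\[
R_1(w)=\sqrt{w^2-4\alpha_1^2},\qquad R_2(w)=\sqrt{(1-w)^2-4\alpha_2^2},
\]
where $R_j$ is holomorphic on $\CC\setminus I_j$ and positive between the two intervals. Define
\[
\rho_1=\frac{w_2-R_1(w_2)}{2\gamma\mu_1},\qquad \rho_2=\frac{1-w_1-R_2(w_1)}{2\gamma\mu_2}.
\]

Next, let $\chi=4\sqrt{\alpha_1\alpha_2}\big/\sqrt{1-4(\alpha_1-\alpha_2)^2}\in(0,1)$, and let $s\in(1,2)$ solve
\begin{equation}\label{eq:quartic}
\frac{s(2-s)^3}{(2s-1)^3}=\Big(\frac{1-\chi}{1+\chi}\Big)^2 .
\end{equation}
The left-hand side decreases from $1$ to $0$ on $(1,2)$, so $s$ is well defined. Put
\[
h=\frac{(s-1)^2}{s},\qquad \phi(\zeta)=\zeta+\frac{2h\zeta}{\zeta^2-1},\qquad
\zeta_-=\sqrt{\frac{2-s}{s}},\qquad\zeta_+=\sqrt{2s-1}.
\]
Writing $\phi_\pm=\phi(\zeta_\pm)$, a direct computation gives
\begin{equation}\label{eq:phi}
\phi'(\zeta)=\frac{(\zeta^2-\zeta_-^2)(\zeta^2-\zeta_+^2)}{(\zeta^2-1)^2},\qquad
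\phi_-=(2-s)\zeta_-,\qquad \phi_+=\frac{2s-1}{s}\,\zeta_+ .
\end{equation}
By \eqref{eq:quartic}, $(\phi_+-\phi_-)/(\phi_++\phi_-)=\chi$. Hence the quadruples
\[
(-2\alpha_1,\,2\alpha_1,\,1-2\alpha_2,\,1+2\alpha_2)\quad\text{and}\quad(-\phi_+,\,-\phi_-,\,\phi_-,\,\phi_+)
\]
have the same cross-ratio $\chi^2$. Let $M$ be the real M\"obius map sending the first to the second. For $w\in\R\cup\{\infty\}$ outside $I_1\cup I_2$, the cubic equation
\begin{equation}\label{eq:cubic}
\phi(\zeta)=M(w)
\end{equation}
has one root $\zeta_1(w)\in(-\zeta_+,-\zeta_-)$, one root $\zeta_2(w)\in(\zeta_-,\zeta_+)$, and a third root $\zeta_0(w)$ (see Lemma \ref{lem:branches}). With $p_1=\zeta_1(\infty)$ and $p_2=\zeta_2(\infty)$, set
\begin{equation}\label{eq:W}
W_j=\frac{(p_2-p_1)\,\zeta_j'}{(\zeta_j-p_1)(\zeta_j-p_2)}\quad(j=0,1,2),\qquad V_j=R_j\,(W_j-W_0)\quad(j=1,2).
\end{equation}
Finally, taking limits if $w_j$ is an endpoint of $I_j$, define
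\begin{gather}
N=\frac13+\frac{\big[R_1(V_2-3\delta_2W_1)\big](w_2)+\big[R_2(V_1-3\delta_1W_2)\big](w_1)}{6(1-\gamma)},\label{eq:N}\\
\Theta_1=\frac{\rho_1}{1-\rho_1}\,\frac{[V_2-\delta_2W_1](w_2)}{2N},\qquad
\Theta_2=\frac{\rho_2}{1-\rho_2}\,\frac{[V_1-\delta_1W_2](w_1)}{2N}.\label{eq:Theta}
\end{gather}
We will see that $\rho_j,\Theta_j\in(0,1)$. Only equations of degree at most four have been solved, so these numbers are expressible by radicals in $(\mu,\gamma)$.

\subsection{Elementary procedures}
To give a broad meaning to the word `formula', we enrich the model of computation of \cite{BSS89}.

\begin{definition}
An \emph{elementary procedure} is a finite deterministic program acting exactly on real numbers. It may contain loops and arbitrary real constants. In one step, it either branches on whether a number is positive, zero or negative, or applies one of the following operations at a point where it is defined:
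\begin{enumerate}
\item[(a)] $+$, $-$, $\times$, $/$;
\item[(b)] taking the $j$-th real root of a polynomial with given coefficients, having a non-zero leading coefficient and no multiple root;
\item[(c)] $\exp$, $\log$, $\sin$, $\arctan$.
\end{enumerate}
The procedure is \emph{algebraic} if it does not use {\rm(c)}.
\end{definition}

Integer parts can be computed by a loop, and the domains of these operations can be tested. So any finite expression made of algebraic and elementary functions, integer parts and case distinctions by inequalities is evaluated by an elementary procedure that always halts.

\subsection{Main results}
The first result says when the thresholds of \cite{JM24} can be taken constant.

\begin{theorem}\label{thm:constant}
Let $\mu$ be positive, $c$ admissible and $a\in\N^2$. The reserve policy $\pi^a$ is optimal if and only if
\begin{equation}\label{eq:criterion}
\Theta_1B_1\rho_1^{a_1}+\Theta_2B_2\rho_2^{a_2}\ \le\ C\ \le\ \min\big(B_1\rho_1^{a_1},\,B_2\rho_2^{a_2}\big).
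\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] If $\Theta_1+\Theta_2\le1$, every finite constant threshold is optimal for some admissible cost with $C>0$.
\item[(ii)] If $\Theta_1+\Theta_2>1$, then for every admissible cost with $C>0$, no reserve policy and no constant threshold, finite or infinite, is optimal.
\end{enumerate}
\end{theorem}

Suppose now that $\mu$ is uniform, so that $\chi=\gamma$ in \eqref{eq:quartic}. Set
\begin{gather*}
k=\frac{2\sqrt\gamma}{1+\gamma},\qquad
\mathcal E=\frac{1+\gamma}{\pi\gamma}\big(\eK(k)-\eE(k)\big),\qquad
q=\frac{2s(1+\gamma)}{\gamma(2s-1)^{3/2}},
\end{gather*}
and define two functions of $\gamma$ by
\begin{equation}\label{eq:hatTheta}
\Theta=\frac{(1+s)(1-\sqrt{1-\gamma})}{4},\qquad
\frac{\Theta}{\wh\Theta}=1+\frac{2-s}{3}\Big(\frac{3+\mathcal E}{q(s-1)}-\frac1s\Big).
\end{equation}
Let $\wh\pi$ be the threshold policy with $t_0=1$ and $t_i=0$ for $i\ne0$.

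\begin{theorem}\label{thm:example}
For uniform arrivals, $\Theta_1=\Theta_2=\Theta>\wh\Theta>0$. Moreover:
\begin{enumerate}
\item[(i)] $\Theta_1+\Theta_2\le1$ if and only if $\gamma\le\gamma_1:=1-\varepsilon_1^2=0.9243\ldots$, where $\varepsilon_1$ is the root in $(0,1/3)$ of
\[(1-3\varepsilon)^3(1+\varepsilon)^2(1-\varepsilon)=4\varepsilon^5.\]
\item[(ii)] For $c=(\theta,1,1,\theta)$ with $\theta\ge1$, the policy $\wh\pi$ is optimal if and only if $(1+\theta)\wh\Theta\le1\le(1+\theta)\Theta$.
\item[(iii)] For $c=(1,1,1,1)$, the greedy policy is optimal if and only if $\gamma\le\gamma_1$. There is a transcendental number $\gamma_2\in(\gamma_1,1)$ such that $\wh\pi$ is optimal for all $\gamma$ in $[\gamma_1,\gamma_2]$, and on no larger interval.
\end{enumerate}
\end{theorem}

Our lower bound concerns a single decision. In the state $\x^\circ=(0,2,1,0)$, the controller either matches one pair on $\ell_2$ or waits. For the converse, let $\Gamma$ be the circle of centre $1$ through $(w_1+w_2)/2$, and consider the five complete elliptic integrals
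\begin{equation}\label{eq:five}
\frac1{2\pi\mathrm i}\oint_\Gamma\frac{F(w)\,dw}{R_1(w)R_2(w)},\qquad F\in\Big\{1,\ w,\ w^2,\ \frac1{w-w_1},\ \frac1{w-w_2}\Big\}.
\end{equation}
They are real, and they do not depend on the costs.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(i)] Take uniform arrivals and $c=(\theta,1,1,\theta)$. Let $\mathcal O\subset(0,1)\times(1,\infty)$ be any open set of parameters $(\gamma,\theta)$ that meets the curve $(1+\theta)\wh\Theta(\gamma)=1$. No elementary procedure halts on every input in $\mathcal O$ and returns, on a dense subset of $\mathcal O$, an optimal action in state $\x^\circ$.
\item[(ii)] There is an algebraic procedure which, given any positive $\mu$, any $\gamma\in(0,1)$, any admissible $c$ and the five numbers \eqref{eq:five}, halts and returns a finite description of an optimal family $(t_i)_{i\in\Z}$.
\end{enumerate}
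\end{theorem}

\begin{remark}\rm
The curve in (i) lies in $\{\theta>1\}$ for $\gamma\le\gamma_1$, since then $\wh\Theta<1/2$. So there is no elementary formula for the optimal thresholds, even one that is only required to hold almost everywhere. Also, an elementary procedure that halts with a correct answer on a dense subset of $\mathcal O$ must have an unbounded running time on that subset, since otherwise we could interrupt it after a fixed number of steps. The bound concerns exact computation with real inputs. It is no obstacle to approximation, for instance by value iteration.
\end{remark}

\begin{remark}\rm
A transcendental change of policy cannot occur in a finite Markov decision process with rational data. There, the cost of a stationary deterministic policy is a rational function of $\gamma$ with rational coefficients.
\end{remark}

\section{Proof of Theorem \ref{thm:constant}}\label{sec:proof1}

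We first reduce the optimality of a threshold policy to inequalities on the excursions of a planar walk away from $\N^2$. We then evaluate these excursions.

\subsection{A stopping problem}
Let $(S_n)$ be the walk on $\Z^2$ that moves by $(-1,0)$, $(1,0)$, $(0,1)$ or $(0,-1)$ when an item of class $0$, $1$, $2$ or $3$ arrives, respectively. Let $P$ be its transition operator, and let
\[
r(u)=C-B_1\ind{u_1<0}-B_2\ind{u_2<0}.
\]
This function is bounded, non-decreasing, and non-positive outside $\N^2$. Set
\[
D(z)=\inf_\tau\E_z\Big[\sum_{n<\tau}\gamma^nr(S_n)\Big],\qquad\Psi=r+\gamma PD,
\]
where the stopping times may be infinite or randomized. By discounted dynamic programming \cite[Chapter 6]{Put94}, $D$ is the unique bounded solution of $D=\min(0,r+\gamma PD)$, and $\Psi$ is the infimum over $\tau\ge1$. Both functions are non-decreasing, and $\Psi\le0$ outside $\N^2$.

For $\Sigma\subset\Z^2$, let $D_\Sigma$ be the cost of stopping at the first $n\ge0$ such that $S_n\in\Sigma$, and let $\Psi_\Sigma=r+\gamma PD_\Sigma$. Then $D_\Sigma$ equals $0$ on $\Sigma$ and $\Psi_\Sigma$ elsewhere. We call $\Sigma$ \emph{optimal} if $D_\Sigma=D$. By uniqueness, this is equivalent to
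\begin{equation}\label{eq:verif}
\Psi_\Sigma\ge0\text{ on }\Sigma,\qquad\Psi_\Sigma\le0\text{ outside }\Sigma .
\end{equation}
The set $\Sigma^\star=\{\Psi>0\}$ is optimal, and it is an up-set contained in $\N^2$.

To a family $(t_i)$ we associate the set $\{u\in\N^2:\min(u_1,u_2)\ge t_{u_1-u_2}\}$. Every up-set contained in $\N^2$ arises in this way. The policies $\pi^a$ and $\wh\pi$ correspond to $a+\N^2$ and $\N^2\setminus\{0\}$.

\begin{lemma}\label{lem:reduction}
A threshold policy is optimal if and only if its associated set is optimal. In state $\x^\circ$, the only optimal action is to match if $\Psi(1,0)>0$, and to wait if $\Psi(1,0)<0$.
\end{lemma}

\begin{proof}
Fix $\x$ and a policy $\pi$. Since $c$ is linear,
\[
v^\pi(\x)=c(\x)+\frac{\gamma}{1-\gamma}\E[c(A_1)]+\gamma\sum_{n\ge0}\gamma^n\E[c(Y_n)].
\]
Start the walk at $S_0=(x_1-x_0,x_2-x_3)$, and let $Q_n$ count the matches on $\ell_2$ at times $0,\ldots,n$. Then $(Y_n(1)-Y_n(0),Y_n(2)-Y_n(3))=S_n-Q_n\one$. So
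\[
c(Y_n)\ge f(S_n-Q_n\one),\qquad f(u):=c_1u_1^++c_0u_1^-+c_2u_2^++c_3u_2^-,
\]
with equality for threshold policies. We have $f(u+\one)-f(u)=r(u)$. With $\tau_j=\inf\{n:Q_n\ge j\}$, this gives
\[
\sum_n\gamma^n\E[f(S_n-Q_n\one)]=\sum_n\gamma^n\E[f(S_n)]-\sum_{j\ge1}\E\Big[\sum_{n\ge\tau_j}\gamma^nr(S_n-j\one)\Big].
\]
The sums converge absolutely, as $Q_n\le n+\sum_ix_i$.

For a threshold policy with set $\Sigma$, $\tau_j$ is the first time at which $S_n-j\one\in\Sigma$. The policy associated with $\Sigma^\star$ therefore maximizes every term of the last sum, and is optimal. This recovers the theorem of \cite{JM24}. Subtracting the cost of that policy, we get
\[
v^\pi(\x)-v(\x)\ge\gamma\sum_{j\ge1}\Big(\E\Big[\sum_{n<\tau_j}\gamma^nr(S_n-j\one)\Big]-D(S_0-j\one)\Big),
\]
with equality for threshold policies. All terms are non-negative, and $S_0-\one$ ranges over $\Z^2$ as $\x$ varies. This proves the first claim. The second follows from the term $j=1$, since $S_0-\one=(1,0)$ for $\x=\x^\circ$.
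\end{proof}

The next three lemmas apply to any triple such that $0\le C\le\min(B_1,B_2)$.

\begin{lemma}\label{lem:test}
An up-set $\Sigma\subset\N^2$ is optimal if and only if $\Psi_\Sigma\le0$ on $\N^2\setminus\Sigma$ and $\Psi_\Sigma\ge0$ at the minimal points of $\Sigma$.
\end{lemma}

\begin{proof}
Necessity follows from \eqref{eq:verif}. Conversely, the first condition gives $D_\Sigma\le0$ on $\N^2$. As $r\le0$ elsewhere, the strong Markov property gives $D_\Sigma\le0$ on $\Z^2$. Let $z\le z'$, and run walks $S,S'$ from these points with the same increments. The entrance time $\tau'$ of $S'$ into $\Sigma$ is no later than that of $S$. Hence
\[
D_\Sigma(z)=\E\Big[\sum_{n<\tau'}\gamma^nr(S_n)+\gamma^{\tau'}D_\Sigma(S_{\tau'})\Big]\le D_\Sigma(z').
\]
So $\Psi_\Sigma$ is non-decreasing, and \eqref{eq:verif} follows.
\end{proof}

The polynomial $\gamma\mu_1\rho^2-w_2\rho+\gamma\mu_0$ is positive at $0$ and negative at $1$, and its smaller root is $\rho_1$. So $\rho_1\in(0,1)$, and the bounded solutions of
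\begin{equation}\label{eq:rec}
y_j=\gamma\big(\mu_0y_{j-1}+\mu_1y_{j+1}+(\mu_2+\mu_3)y_j\big),\qquad j\ge1,
\end{equation}
are given by $y_j=y_0\rho_1^j$. The number $\rho_2$ plays the same role for the second coordinate.

\begin{lemma}\label{lem:limit}
Let $m\in\N$. If $C\le B_1\rho_1^{m+1}$, then $\Psi(m,n)\le0$ for all $n$. Otherwise, $\Psi(m,n)>0$ for all large $n$. The same holds with the coordinates exchanged.
\end{lemma}

\begin{proof}
The increasing limits $D^\infty(m)=\lim_nD(m,n)$ and $\Psi^\infty(m)=\lim_n\Psi(m,n)$ solve the stopping problem for the first coordinate $S^1$, with cost $C-B_1\ind{S^1<0}$. Start at $m$, and let $\tau=\inf\{n\ge1:S^1_n\ge m\}$. The expected discounted time $y_j$ spent at $m-j$ before $\tau$ solves \eqref{eq:rec}, with $y_0=1$. So the cost of $\tau$ is
\[
b_m:=\sum_{j\ge0}\rho_1^j\big(C-B_1\ind{j>m}\big)=\frac{C-B_1\rho_1^{m+1}}{1-\rho_1}.
\]
As $\Psi(m,n)\le\Psi^\infty(m)\le b_m$, the first claim follows.

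For the second claim, by monotonicity we may take the least $m\in\N$ with $b_m>0$. Then $D^\infty=\Psi^\infty$ below $m$. Iterating the Bellman equation up to $\tau$ gives
\[
\Psi^\infty(m)=b_m+\E\big[\gamma^\tau D^\infty(S^1_\tau)\big]\ge b_m+\gamma\min(0,\Psi^\infty(m)),
\]
which forces $\Psi^\infty(m)>0$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $a\in\N^2$ satisfy $C\le B_j\rho_j^{a_j}$ for $j=1,2$, and let $\Sigma\subset\N^2$. Then $a+\Sigma$ is optimal for $(B_1,B_2,C)$ if and only if $\Sigma$ is optimal for $(B_1\rho_1^{a_1},B_2\rho_2^{a_2},C)$.
\end{lemma}

\begin{proof}
Mark the second problem by a superscript $a$. Let $\Phi(z)=\E_z[\sum_{n\ge0}\gamma^nr(S_n)]$. The cost of a stopping time $\tau$ is $\Phi(z)-\E_z[\gamma^\tau\Phi(S_\tau)]$. The expected discounted time spent by $S^1$ below $0$, starting from $j-1$, solves \eqref{eq:rec}, and similarly for the second coordinate. Hence
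\[
\Phi(z)=\frac{C}{1-\gamma}-\lambda_1B_1\rho_1^{z_1}-\lambda_2B_2\rho_2^{z_2},\qquad z\in\N^2,
\]
where $\lambda_1,\lambda_2$ do not depend on the costs. Thus $\Phi(a+z)=\Phi^a(z)$ on $\N^2$. It follows that for every $z\in\Z^2$, the difference $D_{a+\Sigma}(a+z)-D^a_\Sigma(z)$ is the same for all $\Sigma\subset\N^2$. The second problem has an optimal set contained in $\N^2$, and by Lemma \ref{lem:limit} the first has one contained in $a+\N^2$. The claim follows.
\end{proof}

\subsection{Excursions away from the quadrant}
Let $\tau_+=\inf\{n\ge1:S_n\in\N^2\}$. For $z,z'\in\N^2$ and $u\in\Z^2$, define
\begin{gather*}
g_z(u)=\E_z\Big[\sum_{n<\tau_+}\gamma^n\ind{S_n=u}\Big],\qquad \kappa(z,z')=\gamma\sum_ug_z(u)P(u,z'),\\
N(z)=\sum_ug_z(u),\qquad N_j(z)=\sum_{u:\,u_j<0}g_z(u).
\end{gather*}
Thus $\kappa(z,z')=\E_z[\gamma^{\tau_+};S_{\tau_+}=z']$. For $\mathcal F\subset\N^2$ and $\Sigma=\N^2\setminus\mathcal F$, the strong Markov property gives
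\begin{equation}\label{eq:system}
\Psi_\Sigma(z)=CN(z)-B_1N_1(z)-B_2N_2(z)+\sum_{z'\in\mathcal F}\kappa(z,z')\Psi_\Sigma(z'),\qquad z\in\N^2.
\end{equation}
If $z_1z_2>0$, then $g_z$ is the indicator of $z$. To treat the other points, we use \eqref{eq:cubic} for complex $w$.

\begin{lemma}\label{lem:branches}
The roots $\zeta_1$, $\zeta_2$, $\zeta_0$ extend to holomorphic maps into $\wh\CC$, defined on $\wh\CC\setminus I_1$, $\wh\CC\setminus I_2$ and $\wh\CC\setminus(I_1\cup I_2)$, respectively. Across the interior of $I_j$, the boundary values of $\zeta_0$ and $\zeta_j$ are exchanged.
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, the critical points of $\phi$ are $\pm\zeta_-$ and $\pm\zeta_+$, they are simple, and $\zeta_-<1<\zeta_+$. The odd function $\phi$ increases on $(-\zeta_-,\zeta_-)$ and on $(\zeta_+,\infty)$. It maps $(\zeta_-,\zeta_+)$ bijectively, through the pole $1$, onto the complement of $[\phi_-,\phi_+]$ in $\R\cup\{\infty\}$. So $\zeta_2$ is analytic on the arc $(\R\cup\{\infty\})\setminus I_2$. It continues to the two half-planes, which are simply connected and contain no branch point. The same holds for $\zeta_1$, and $\zeta_0$ is the remaining root.

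For $w$ in the interior of $I_2$, the only real root is $\zeta_1(w)$, and the other two are conjugate. Since $\zeta_j(\bar w)=\overline{\zeta_j(w)}$, they are exchanged across $I_2$. The case of $I_1$ is symmetric.
\end{proof}

Let $Z_1=(w-R_1)/(2\alpha_1)$ and $Z_2=(1-w-R_2)/(2\alpha_2)$. The function $Z_j$ maps $\wh\CC\setminus I_j$ conformally onto the unit disc, and $Z_j(\infty)=0$. Across $I_j$, it changes into $1/Z_j$ while $R_j$ changes sign. Moreover,
\begin{equation}\label{eq:kernel}
\alpha_1(Z_1+Z_1^{-1})=w,\qquad\alpha_2(Z_2+Z_2^{-1})=1-w,\qquad R_j=\alpha_j(Z_j^{-1}-Z_j).
\end{equation}

Through \eqref{eq:cubic}, $w$ is a rational function of $\zeta$, and $Z_j$ is a local coordinate on the $\zeta$-sphere at $p_j$. Fix $z\in\N^2$ with $z_1z_2=0$. Let $\omega_z$ be the rational differential whose only possible poles are $p_1$ and $p_2$, with principal parts
\[
-\ind{z_2=0}\,Z_1^{-z_1-1}dZ_1\quad\text{at }p_1,\qquad \ind{z_1=0}\,Z_2^{-z_2-1}dZ_2\quad\text{at }p_2 .
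\]
It exists and is unique, because the residues add up to zero. Let $W_j\,dw$ be its pull-back by $\zeta_j$, and let $V_j=R_j(W_j-W_0)$. For $z=0$, these are the functions \eqref{eq:W}.

The $W_j$ are holomorphic away from the cuts, and $W_0=O(w^{-2})$ at infinity. At an endpoint $e$ of a cut, they are $O(|w-e|^{-1/2})$. A function with this bound and no jump across $I_j$ extends holomorphically across $I_j$. By Lemma \ref{lem:branches}, this applies to $V_j$, and to $Z_j^nW_0+Z_j^{-n}W_j$ for every $n\in\Z$. In particular, $T=W_0+W_1+W_2$ is entire. It has at most a pole at infinity, so it is a polynomial.

Let $\xi_1=\sqrt{\mu_0/\mu_1}$ and $\xi_2=\sqrt{\mu_3/\mu_2}$, and define $H_z$ by
\[
g_z(-m,-n)=\xi_1^{m+z_1}\xi_2^{n+z_2}H_z(m,n).
\]

\begin{proposition}\label{prop:green}
Let $\Gamma'$ be a contour that surrounds $I_1$ but not $I_2$. Then
\begin{equation}\label{eq:green}
H_z(m,n)=\begin{cases}
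\displaystyle\phantom{-}\frac1{2\pi\mathrm i}\oint_{\Gamma}Z_1^mZ_2^nW_0\,dw&\text{if }m\ge0,\\[3mm]
\displaystyle-\frac1{2\pi\mathrm i}\oint_{\Gamma'}Z_1^mZ_2^nW_0\,dw&\text{if }n\ge0.
\end{cases}
\end{equation}
Moreover, $H_z(m,0)=-\Res_{p_1}Z_1^{-m}\omega_z$ and $H_z(0,n)=\Res_{p_2}Z_2^{-n}\omega_z$ for all $m,n\in\Z$.
\end{proposition}

\begin{proof}
The function $H_z$ counts the same paths as $g_z$, with weight $\alpha_1$ for each horizontal step and $\alpha_2$ for each vertical step. It is bounded, since $2\alpha_1+2\alpha_2\le\gamma$. On $-\N^2$ it is the indicator of $-z$, and if $m>0$ or $n>0$ it satisfies
\begin{multline*}
H(m,n)=\alpha_1\big(H(m-1,n)+H(m+1,n)\big)\\+\alpha_2\big(H(m,n-1)+H(m,n+1)\big).
\end{multline*}
These properties characterize $H_z$, by contraction. We check them for the right-hand side of \eqref{eq:green}, extended by $0$ for $m,n<0$.

The circle $\Gamma$ surrounds $I_2$ but not $I_1$. The two expressions agree for $m,n\ge0$, because the integrand is then $O(w^{-2})$. The recurrence follows from \eqref{eq:kernel}, using the first expression if $m>0$ and the second if $n>0$. For boundedness, shrink $\Gamma$ onto $I_2$, where $|Z_2|=1$, $|Z_1|<1$ and $W_0$ is integrable, and treat $\Gamma'$ likewise. Finally, as $Z_2^nW_0+Z_2^{-n}W_2$ is holomorphic inside $\Gamma$,
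\[
\frac1{2\pi\mathrm i}\oint_\Gamma Z_2^nW_0\,dw=-\frac1{2\pi\mathrm i}\oint_\Gamma Z_2^{-n}W_2\,dw=\Res_{p_2}Z_2^{-n}\omega_z .
\]
For $n\le0$ this residue depends only on the principal part, and equals $\ind{z=(0,-n)}$. The other axis is treated in the same way.
\end{proof}

We now sum these formulas. From \eqref{eq:kernel}, together with $\alpha_1(\xi_1+\xi_1^{-1})=w_1$, $\alpha_2(\xi_2+\xi_2^{-1})=1-w_2$ and $\alpha_j(\xi_j^{-1}-\xi_j)=\delta_j$, we get
\[
U_1:=\frac{1+\xi_1Z_1}{1-\xi_1Z_1}=\frac{R_1-\delta_1}{w-w_1},\qquad
U_2:=\frac{1+\xi_2Z_2}{1-\xi_2Z_2}=\frac{R_2-\delta_2}{w_2-w}.
\]
Since $\rho_1=\xi_1Z_1(w_2)$ and $\rho_2=\xi_2Z_2(w_1)$, this gives
\begin{equation}\label{eq:rho}
\frac{1+\rho_1}{1-\rho_1}=\frac{R_1(w_2)-\delta_1}{1-\gamma},\qquad\frac{1+\rho_2}{1-\rho_2}=\frac{R_2(w_1)-\delta_2}{1-\gamma}.
\end{equation}
Write $\langle F\rangle=\frac1{2\pi\mathrm i}\oint_\Gamma FW_0\,dw$ and $\xi^z=\xi_1^{z_1}\xi_2^{z_2}$, and let $\Lambda_j(z)=\sum_{u:\,u_j=0}g_z(u)$.

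\begin{lemma}\label{lem:sums}
For $z\in\N^2$ with $z_1z_2=0$, and $j=1,2$,
\begin{gather*}
\Lambda_j(z)=\ind{z_j=0}+\frac{\xi^z}2\langle U_{3-j}-1\rangle,\qquad N_j(z)=\frac{\rho_j}{1-\rho_j}\Lambda_j(z),\\
N(z)=1+N_1(z)+N_2(z)-\frac{\xi^z}{4}\big\langle(U_1-1)(U_2-1)\big\rangle .
\end{gather*}
\end{lemma}

\begin{proof}
On $\Gamma$ we have $\alpha_1(|Z_1|+|Z_1|^{-1})\ge|w|>w_1$, so that $|\xi_1Z_1|<1$. Likewise $|1-w|>1-w_2$ gives $|\xi_2Z_2|<1$. We may thus sum the series $\sum_{m\ge1}(\xi_jZ_j)^m=(U_j-1)/2$ under the first integral in \eqref{eq:green}. This gives $\Lambda_j(z)$. It also gives the sum of $g_z$ over $\{u_1<0,u_2<0\}$, and hence $N(z)$ by inclusion--exclusion. Finally, the bounded sequence $y_m=\sum_ng_z(-m,n)$ solves \eqref{eq:rec}, with $y_0=\Lambda_1(z)$. This gives $N_1(z)$, and $N_2(z)$ is symmetric.
\end{proof}

These integrals are evaluated through the identities
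\begin{equation}\label{eq:split}
\begin{aligned}
W_0&=(T-W_1)-W_2,&\quad R_1W_0&=R_1W_1-V_1,\\
R_2W_0&=-V_2+R_2W_2,&\quad 3R_1R_2W_0&=-R_1V_2-R_2V_1+R_1R_2T .
\end{aligned}
\end{equation}
In each right-hand side, the first term is holomorphic on $\CC\setminus I_1$ and the second on $\CC\setminus I_2$. Let $\Pi=(w-w_1)(w_2-w)$. If $F_j$ is holomorphic on $\CC\setminus I_j$ with at most a pole at infinity, the residue theorem, inside $\Gamma$ for $F_1$ and outside for $F_2$, gives
\begin{equation}\label{eq:res}
\frac1{2\pi\mathrm i}\oint_\Gamma\frac{F_1+F_2}{\Pi}\,dw=-\frac{F_1(w_2)+F_2(w_1)}{1-\gamma}+[w^{-1}]\frac{F_2}{\Pi}.
\end{equation}
The only term of \eqref{eq:split} that escapes this rule is $R_1R_2T$. It vanishes when the excursion starts at the corner.

\begin{proposition}\label{prop:corner}
With the constants \eqref{eq:N} and \eqref{eq:Theta}, we have $N(0)=N$ and $N_j(0)=\Theta_jN$.
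\end{proposition}

\begin{proof}
For $z=0$ we have $W_1\sim1/w$ and $W_2\sim-1/w$ at infinity, so $T=0$. Also $R_1\sim w$, $R_2\sim-w$ and $\langle1\rangle=H_0(0,0)=1$. By \eqref{eq:split},
\[
(R_2-\delta_2)W_0=(-V_2+\delta_2W_1)+(R_2+\delta_2)W_2 .
\]
Multiplying by $w-w_1$ and applying \eqref{eq:res}, we get $\langle U_2\rangle=[V_2-\delta_2W_1](w_2)-1$. In the same way, $\langle U_1\rangle=[V_1-\delta_1W_2](w_1)-1$. So
\begin{equation}\label{eq:Lambda}
2\Lambda_1(0)=[V_2-\delta_2W_1](w_2),\qquad2\Lambda_2(0)=[V_1-\delta_1W_2](w_1).
\end{equation}
Next, \eqref{eq:split} gives $(R_1-\delta_1)(R_2-\delta_2)W_0=F_1+F_2$, where
\begin{align*}
F_1&=-\tfrac13R_1V_2+\delta_1V_2-\delta_2(R_1+\delta_1)W_1,\\
F_2&=-\tfrac13R_2V_1+\delta_2V_1-\delta_1(R_2+\delta_2)W_2 .
\end{align*}
As $F_2\sim w/3$, we get $\langle U_1U_2\rangle=-\frac13-(F_1(w_2)+F_2(w_1))/(1-\gamma)$. Lemma \ref{lem:sums} now reads
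\[
N(0)=\frac13+\sum_{j=1,2}\frac{\Lambda_j(0)}2\,\frac{1+\rho_j}{1-\rho_j}+\frac{F_1(w_2)+F_2(w_1)}{4(1-\gamma)}.
\]
Insert \eqref{eq:rho} and \eqref{eq:Lambda}. The identity
\[
(V_2-\delta_2W_1)(R_1-\delta_1)+F_1=\tfrac23R_1(V_2-3\delta_2W_1)
\]
and its mirror image give $N(0)=N$. The value of $N_j(0)$ follows from \eqref{eq:Lambda} and Lemma \ref{lem:sums}.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm:constant}}
By Lemma \ref{lem:test} and \eqref{eq:system} with $\mathcal F=\emptyset$, the set $\N^2$ is optimal if and only if $CN(0)\ge B_1N_1(0)+B_2N_2(0)$. By Proposition \ref{prop:corner}, this means $C\ge\Theta_1B_1+\Theta_2B_2$.

If $a+\N^2$ is optimal and $a_1\ge1$, then $\Psi(a_1-1,n)\le0$ for all $n$, so $C\le B_1\rho_1^{a_1}$ by Lemma \ref{lem:limit}. For $a_1=0$ this inequality holds by admissibility. The same applies to $a_2$, so the second inequality in \eqref{eq:criterion} is necessary. When it holds, Lemma \ref{lem:shift} and the previous paragraph show that $a+\N^2$ is optimal if and only if the first inequality holds. With Lemma \ref{lem:reduction}, this proves the criterion.

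For (i) and a threshold $t$, take $c_1=c_2=1$ and choose $c_0,c_3\ge1$ so that $B_j\rho_j^t=2$. For (ii), note that \eqref{eq:criterion} implies $(\Theta_1+\Theta_2)C\le C$. The infinite threshold corresponds to $\Sigma=\emptyset$, which Lemma \ref{lem:limit} excludes when $C>0$.\qed

\section{Proof of Theorem \ref{thm:example}}\label{sec:proof2}

We will need the following transcendence result.

\begin{theorem}[Chudnovsky {\cite[Chapter 7]{Chu84}}; see also \cite{And96}]\label{thm:chud}
For every algebraic $k\in(0,1)$, the numbers $\eK(k)/\pi$ and $\eE(k)/\pi$ are algebraically independent over $\mathbb Q$.
\end{theorem}

In this section $\mu$ is uniform. Then $\alpha_1=\alpha_2=\alpha:=\gamma/4$, $\xi_j=1$, $\delta_j=0$, and $w_j$ is an endpoint of $I_j$. The map $M$ is affine, and \eqref{eq:cubic} becomes
\[
w=\tfrac12+\nu\phi(\zeta),\qquad\text{where }\ \nu\phi_\pm=\tfrac12(1\pm\gamma).
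\]
Thus $p_1=-1$, $p_2=1$ and $q=\nu/\alpha=4/(\phi_+-\phi_-)$. Set $\varepsilon=\sqrt{1-\gamma}$. Then $R_1(w_2)=R_2(w_1)=\varepsilon$, and \eqref{eq:rho} gives $\rho_j/(1-\rho_j)=(1-\varepsilon)/(2\varepsilon)$. Since $(2s-1)^3-s(2-s)^3=(s-1)(s+1)^3$, equation \eqref{eq:quartic} is equivalent to
\begin{equation}\label{eq:quartic2}
\frac{s(2-s)^3}{(s-1)(s+1)^3}=\frac{(1-\gamma)^2}{4\gamma}.
\end{equation}

\subsection{The excursion from the corner}
Here $\omega_0=2\,d\zeta/(\zeta^2-1)$. The function $W_0+W_2$ is bounded near $w_2$, so \eqref{eq:Lambda} gives $\Lambda:=\Lambda_1(0)=\Lambda_2(0)=\lim_{w\uparrow w_2}R_2W_2$. In this limit $\zeta_2\to\zeta_-$, and
\[
R_2^2\sim\tfrac12\gamma\nu|\phi''(\zeta_-)|(\zeta_2-\zeta_-)^2,\qquad
W_2\sim\frac{2}{(\zeta_-^2-1)\,\nu\,\phi''(\zeta_-)(\zeta_2-\zeta_-)}.
\]
By \eqref{eq:phi} and then \eqref{eq:quartic2},
\[
\Lambda^2=\frac{\gamma}{\nu\zeta_-(\zeta_+^2-\zeta_-^2)}=\frac{\gamma}{1-\gamma}\,\frac{s(2-s)}{s^2-1}=\Big(\frac{\varepsilon(1+s)}{2(2-s)}\Big)^2 .
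\]
As $\Lambda>0$, Proposition \ref{prop:corner} yields
\begin{equation}\label{eq:uniform}
N=\frac13+\frac{2\Lambda}{3\varepsilon}=\frac1{2-s},\qquad N_j(0)=\frac{(1+s)(1-\varepsilon)}{4(2-s)},
\end{equation}
and so $\Theta_1=\Theta_2=\Theta$.

\subsection{The excursions from its two neighbours}
A tilde denotes the sum of the quantities attached to $z=(1,0)$ and $z=(0,1)$. In this subsection, $\langle\cdot\rangle$ is formed with $\wt W_0$. Comparing principal parts with the help of \eqref{eq:kernel}, and noting that $w-\nu\zeta$ is regular at $\zeta=\infty$, we find
\[
\wt\omega=\frac{dw-\nu\,d\zeta}{\alpha},\qquad\wt W_j=\frac{1-\nu\zeta_j'}{\alpha}.
\]
The roots of the cubic add up to $(w-\frac12)/\nu$, so $\wt T=2/\alpha$. This is not zero, and it is the source of the elliptic integral.

We have $\langle1\rangle=\wt H(0,0)=0$. At infinity, up to $O(w^{-2})$,
\[
\wt W_1=\wt W_2=1/\alpha,\qquad U_1=1+2\alpha/w,\qquad U_2=1-2\alpha/w .
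\]
So \eqref{eq:split} and \eqref{eq:res} give $\langle U_2\rangle=\wt V_2(w_2)-2$. By Lemma \ref{lem:sums} and symmetry,
\[
\wt\Lambda:=\wt\Lambda_1=\wt\Lambda_2=\tfrac12\wt V_2(w_2)=\tfrac12\wt V_1(w_1),\qquad\langle U_1\rangle=\langle U_2\rangle=2\wt\Lambda-2 .
\]
The ratio $\wt\Lambda/\Lambda$ is the value of $\wt\omega/\omega_0$ at $\zeta_-$, where $dw$ vanishes. Therefore
\begin{equation}\label{eq:tildeLambda}
\frac{\wt N_j}{N_j(0)}=\frac{\wt\Lambda}{\Lambda}=q\,\frac{1-\zeta_-^2}{2}=\frac{q(s-1)}{s}.
\end{equation}

Next, $R_2\wt V_1/\Pi=U_1U_2(\wt W_1-\wt W_0)$ has no term in $w^{-1}$. The last identity of \eqref{eq:split} thus gives
\[
3\langle U_1U_2\rangle=\frac{4\wt\Lambda}{\varepsilon}+\frac2\alpha\cdot\frac1{2\pi\mathrm i}\oint_\Gamma U_1U_2\,dw .
\]
With $x=w-\frac12$ and $b_\pm=(1\pm\gamma)/2$, the product $U_1U_2$ is the square root of $(b_+^2-x^2)/(b_-^2-x^2)$ that is positive between the cuts. Shrink $\Gamma$ onto $I_2$ and substitute $x=b_+\sqrt{1-k^2\sin^2\vartheta}$. Since $k^2=1-b_-^2/b_+^2$, we obtain
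\[
\frac1{2\pi\mathrm i}\oint_\Gamma U_1U_2\,dw=-\frac1\pi\int_{b_-}^{b_+}\sqrt{\frac{b_+^2-x^2}{x^2-b_-^2}}\,dx=-\frac{b_+}{\pi}\big(\eK(k)-\eE(k)\big)=-2\alpha\mathcal E .
\]
By Lemma \ref{lem:sums},
\begin{equation}\label{eq:tildeN}
\wt N=2+\wt\Lambda\,\frac{1-\varepsilon}{\varepsilon}-\frac14\langle U_1U_2\rangle+\wt\Lambda-1=1+\frac{2\wt\Lambda}{3\varepsilon}+\frac{\mathcal E}3 .
\end{equation}

We also need the weights of the returns to the corner. For $H=H_0$ or $\wt H$, with its differential $\omega$, symmetry and Proposition \ref{prop:green} show that this weight is
\[
2\alpha\big(H(1,0)+H(-1,0)\big)=-2\Res_{\zeta=-1}w\,\omega .
\]
The residue is $\nu-\frac12$ for $\omega_0$, and $-\nu^2h/\alpha$ for $\wt\omega$. Hence
\begin{equation}\label{eq:kappa}
\kappa(0,0)=1-2\nu,\qquad\kappa((1,0),0)+\kappa((0,1),0)=2\nu qh .
\end{equation}

\subsection{Concluding the proof of Theorem \ref{thm:example}}
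By \eqref{eq:phi}, $s\phi_+=(2s-1)^{3/2}\ge3s-2$ and $s\phi_-=(2-s)\sqrt{s(2-s)}\le2-s$. So $s(\phi_+-\phi_-)\ge4(s-1)$, that is, $q(s-1)\le s$. As $\mathcal E>0$, \eqref{eq:hatTheta} gives $0<\wh\Theta<\Theta$.

(i) As $\gamma$ increases from $0$ to $1$, $s$ increases from $1$ to $2$, so $\Theta$ increases strictly from $0$ to $3/4$. It equals $1/2$ exactly when $s=(1+\varepsilon)/(1-\varepsilon)$, which requires $\varepsilon<1/3$. Substituting in \eqref{eq:quartic2} gives the stated equation. Its left-hand side decreases on $(0,1/3)$, so the root is unique. It lies between $0.275$ and $0.2751$.

(ii) Here $C=2$ and $B_1=B_2=1+\theta$. Let $\Sigma=\N^2\setminus\{0\}$. By \eqref{eq:system}, \eqref{eq:kappa} and symmetry,
\[
\Psi_\Sigma(0)=\frac N\nu\big(1-(1+\theta)\Theta\big),\qquad\Psi_\Sigma(1,0)=\Psi_\Sigma(0,1)=\wh N-(1+\theta)\wh N_1,
\]
where $\wh N=\wt N+qhN$ and $\wh N_1=\wt N_1+qhN_1(0)$. From \eqref{eq:uniform}, \eqref{eq:tildeLambda} and \eqref{eq:tildeN},
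\[
\wh N_1=\frac{q(s-1)}{2-s}\,\Theta,\qquad\wh N=\frac{q(s-1)}{2-s}+\frac13\Big(3+\mathcal E-\frac{q(s-1)}{s}\Big).
\]
Thus $\wh N_1/\wh N=\wh\Theta$, and
\begin{equation}\label{eq:sign}
\Psi_\Sigma(1,0)=\wh N\big(1-(1+\theta)\wh\Theta\big).
\end{equation}
We conclude by Lemmas \ref{lem:reduction} and \ref{lem:test}.

(iii) The claim on the greedy policy follows from (i) and Theorem \ref{thm:constant}. As $\gamma\to1$, we have $2-s=O((1-\gamma)^{2/3})$ and $\mathcal E=O(|\log(1-\gamma)|)$, while $q$ has a positive limit. So $\wh\Theta\to3/4$. On the other hand, $\wh\Theta(\gamma_1)<\Theta(\gamma_1)=1/2$. Hence
\[
\gamma_2:=\inf\{\gamma>\gamma_1:\wh\Theta(\gamma)>1/2\}
\]
belongs to $(\gamma_1,1)$, and $\wh\Theta(\gamma_2)=1/2$. By (ii) with $\theta=1$, $[\gamma_1,\gamma_2]$ is a maximal interval of optimality of $\wh\pi$. If $\gamma_2$ were algebraic, the values of $k$, $s$, $q$ and $\Theta$ at $\gamma_2$ would be algebraic, and so would $\mathcal E$ by \eqref{eq:hatTheta}. Then $\eK(k)/\pi-\eE(k)/\pi$ would be algebraic, contrary to Theorem \ref{thm:chud}.\qed

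\section{Proof of Theorem \ref{thm:lower}}\label{sec:proof3}

\subsection{The critical curve satisfies no elementary equation}
Let $G(\gamma)=1/\wh\Theta(\gamma)-1$, which is real-analytic on $(0,1)$, and fix $\gamma_*\in(0,1)$. Let $\mathcal G$ be the smallest set of germs of real-analytic functions of $(\gamma,\theta)$ at $(\gamma_*,G(\gamma_*))$ that contains the constants and the two coordinates, and is closed under the operations (a)--(c) whenever they are defined at that point. By induction on the construction, $\mathcal G$ is closed under $\partial_\theta$. For $u\in\mathcal G$, write $\bar u(\gamma)=u(\gamma,G(\gamma))$.

\begin{proposition}\label{prop:noneq}
If $u\in\mathcal G$ and $\bar u$ vanishes identically, then $u$ vanishes identically.
\end{proposition}

\begin{proof}
Let $\mathcal M$ be the field of complex meromorphic germs at $\gamma_*$, and let $\mathcal A$ be the subfield of germs that are algebraic over $\CC(\gamma)$. Let $\dd:\mathcal M\to\Omega$ be the universal derivation over $\mathcal A$, with values in the $\mathcal M$-vector space of K\"ahler differentials. We use two standard facts (see \cite{Ax71,Ros76}):
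\begin{itemize}
\item Elements of $\mathcal M$ are algebraically independent over $\mathcal A$ if and only if their differentials are linearly independent over $\mathcal M$.
\item A derivation $\partial$ of $\mathcal M$ that preserves $\mathcal A$ induces an additive map $\nabla$ on $\Omega$, such that $\nabla(f\,\dd g)=(\partial f)\,\dd g+f\,\dd(\partial g)$.
\end{itemize}
We take $\partial=d/dk$, where $k=2\sqrt\gamma/(1+\gamma)\in\mathcal A$ is a local coordinate at $\gamma_*$. For a holomorphic germ $f$, let
\[
\eta_f=\dd f-\frac{\dd(e^f)}{e^f},
\]
and let $\mathcal V$ be the $\mathcal M$-span of all these forms. Each $\eta_f$ is closed, and a direct computation gives $\nabla\eta_f=0$. So $\nabla\mathcal V\subset\mathcal V$. Suppose that $\bar u=0$ but $u\ne0$.

\medskip\noindent\underline{Step I: $\dd G\in\mathcal V$.} Every $g\in\mathcal G$ satisfies
\begin{equation}\label{eq:chain}
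\dd\bar g\equiv\overline{\partial_\theta g}\;\dd G\pmod{\mathcal V}.
\end{equation}
This is clear for the constants and the coordinates, and it is preserved by field operations. Since $\dd(e^f)\equiv e^f\dd f$, it is preserved by $\exp$, and also by $\sin$ and $\cos$, which are combinations of complex exponentials. If $g$ is a logarithm, an arctangent or a simple root, apply $\dd$ and $\partial_\theta$ to the relation $e^g=g_0$, $\sin g=g_0\cos g$ or $\sum_jg_jg^j=0$. In each case the derivative of the relation with respect to $g$ is non-zero, so \eqref{eq:chain} passes from the $g_j$ to $g$.

As $u$ is a non-zero analytic germ, there is a least $j\ge1$ such that $\overline{\partial_\theta^ju}\ne0$. Applying \eqref{eq:chain} to $\partial_\theta^{j-1}u$ gives $\dd G\in\mathcal V$.

\medskip\noindent\underline{Step II: $\eK$ and $\eE$ are algebraically dependent over $\mathcal A$.} By \eqref{eq:hatTheta}, $G=a+b(\eK-\eE)$ with $a,b\in\mathcal A$ and $b\ne0$. So $\dd(\eK-\eE)\in\mathcal V$. Recall the classical equations
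\begin{equation}\label{eq:legendre}
\partial\eK=\frac{\eE}{k(1-k^2)}-\frac{\eK}{k},\qquad\partial\eE=\frac{\eE-\eK}{k}.
\end{equation}
They give $\nabla\dd(\eK-\eE)=\frac{k}{1-k^2}\dd\eE$. Hence $\dd\eE$ and $\dd\eK$ belong to $\mathcal V$, and so does $\varpi=\eK\,\dd\eE-\eE\,\dd\eK$. The linear system \eqref{eq:legendre} has coefficients in $\mathcal A$ and trace zero, which gives $\nabla\varpi=0$.

Write $\varpi=\sum_i\lambda_i\eta_{f_i}$, with $\lambda_i\in\mathcal M$ and linearly independent $\eta_{f_i}$. Applying $\nabla$ shows that $\partial\lambda_i=0$, so $\lambda_i\in\CC$. Thus $\varpi$ is closed, that is, $2\,\dd\eK\wedge\dd\eE=0$. This proves the claim.

\medskip\noindent\underline{Step III: contradiction.} Since $\mathcal A$ is algebraic over $\CC(k)$, a non-zero complex polynomial vanishes at $(k,\eK/\pi,\eE/\pi)$. By analytic continuation, this is an identity between power series at $k=0$. These series have rational coefficients, so the coefficients of the polynomial solve a linear system over $\mathbb Q$, and may be chosen rational. The relation remains non-trivial at some rational $k\in(0,1)$, contrary to Theorem \ref{thm:chud}.
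\end{proof}

\subsection{The lower bound}
Near a point of the curve $\theta=G(\gamma)$ in $\mathcal O$, we have $(1+\theta)\Theta>1$, because $\Theta>\wh\Theta$. Let $\Sigma=\N^2\setminus\{0\}$. Just below the curve, $\Sigma$ is optimal, and $\Psi(1,0)=\Psi_\Sigma(1,0)>0$ by \eqref{eq:sign}. Above it, $\Psi(1,0)\le\Psi_\Sigma(1,0)<0$. By Lemma \ref{lem:reduction}, the only optimal action in $\x^\circ$ is to match on one side, and to wait on the other.

Consider an elementary procedure that halts everywhere on $\mathcal O$. The \emph{path} of an input is the finite list of the instructions executed, of the outcomes of the tests, and of the answer. There are countably many paths. So there is an uncountable set $J$ of values of $\gamma$ such that the inputs $(\gamma,G(\gamma))$ lie in $\mathcal O$ and have the same path. Choose $\gamma_*\in J$ that is an accumulation point of $J$.

The operations along this path define finitely many germs in $\mathcal G$. Consider a germ $u$ whose sign is tested. If $u\ne0$ at $(\gamma_*,G(\gamma_*))$, its sign is locally constant. Otherwise $\bar u$ vanishes at all nearby points of $J$, hence identically. Then $u$ vanishes identically by Proposition \ref{prop:noneq}, and its sign is again locally constant. So all inputs in a neighbourhood of $(\gamma_*,G(\gamma_*))$ have the same path, and receive the same answer. This answer is wrong on a non-empty open set, which proves (i).

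\subsection{Concluding the proof of Theorem \ref{thm:lower}}
We turn to (ii). Call a quantity \emph{computable} if an algebraic procedure obtains it from the inputs, uniformly in its integer indices. This holds for $s$, $M$, $p_j$ and $\rho_j$. It also holds for the coefficients of the expansions of the $\zeta_j$ at $w_1$, $w_2$ and $\infty$, which are found recursively from \eqref{eq:cubic}. If $w_j$ is a branch point, we expand in $|w-w_j|^{1/2}$ between the cuts, and the coefficients are still real. The differentials $\omega_z$ are determined by their principal parts. So they are computable too, as are the expansions of $W_j$ and $V_j$ at these three points, and the polynomials $T$.

We claim that $\langle L/\Pi\rangle$ is computable for every polynomial $L$ in $w,R_1,R_2$ with computable coefficients. Write $L$ as a combination of $1$, $R_1$, $R_2$ and $R_1R_2$, with polynomials in $w$ as coefficients. By \eqref{eq:split} and \eqref{eq:res}, we are left with an integral
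\[
\frac1{2\pi\mathrm i}\oint_\Gamma\frac{L_0\Delta}{\Pi}\,\frac{dw}{R_1R_2},
\]
where $L_0$ is a polynomial in $w$ and $\Delta=R_1^2R_2^2$ is a monic quartic. The fraction $L_0\Delta/\Pi$ is a polynomial plus multiples of $1/(w-w_1)$ and $1/(w-w_2)$. For $j\ge0$, the differential
\[
d(w^jR_1R_2)=\big(jw^{j-1}\Delta+\tfrac12w^j\Delta'\big)\frac{dw}{R_1R_2}
\]
has integral zero, and its numerator has leading term $(j+2)w^{j+3}$. So we can lower the degree of the polynomial to at most $2$, which leaves a combination of the numbers \eqref{eq:five}. This proves the claim.

By Lemma \ref{lem:sums}, all $N(z)$ and $N_j(z)$ are computable. So are all $g_z(u)$, by \eqref{eq:green}. Indeed, $Z_j^{\pm1}$ are polynomials in $w$ and $R_j$, and the two expressions in \eqref{eq:green} differ by a residue at infinity. Hence all $\kappa(z,z')$ are computable.

The procedure is as follows. If $C=0$, then $r\le0$, and it returns $t_i=\infty$ for all $i$. Otherwise it finds, for $j=1,2$, the largest $a_j\in\N$ such that $C\le B_j\rho_j^{a_j}$, and replaces $B_j$ by $B_j\rho_j^{a_j}$. It then enumerates the finite sets $\mathcal F\subset\N^2$ such that $\Sigma=\N^2\setminus\mathcal F$ is an up-set. For each of them, it solves the finite system \eqref{eq:system} on $\mathcal F$, which is invertible because $\sum_{z'}\kappa(z,z')\le\gamma$. It then checks the finitely many inequalities of Lemma \ref{lem:test}, using \eqref{eq:system} again at the minimal points of $\Sigma$.

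After the replacement we have $C>B_j\rho_j$ for both $j$. By Lemma \ref{lem:limit}, the optimal up-set $\Sigma^\star$ of the new problem contains a point on each axis, so $\N^2\setminus\Sigma^\star$ is finite. The enumeration therefore reaches a set $\mathcal F$ that passes the test, and the procedure returns $(a,\mathcal F)$. By Lemmas \ref{lem:shift} and \ref{lem:reduction}, the thresholds associated with $a+(\N^2\setminus\mathcal F)$ are optimal.\qed

\begin{thebibliography}{99}

\bibitem{And96} Y. Andr\'e. G-fonctions et transcendance. \emph{J. Reine Angew. Math.} 476:95--125, 1996.

\bibitem{ADY20} A. I. Aptekarev, S. A. Denisov and M. L. Yattselev. Self-adjoint Jacobi matrices on trees and multiple orthogonal polynomials. \emph{Trans. Amer. Math. Soc.} 373:875--917, 2020.

\bibitem{Ax71} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93:252--268, 1971.

\bibitem{BSS89} L. Blum, M. Shub and S. Smale. On a theory of computation and complexity over the real numbers. \emph{Bull. Amer. Math. Soc.} 21:1--46, 1989.

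\bibitem{Bou16} M. Bousquet-M\'elou. Square lattice walks avoiding a quadrant. \emph{J. Combin. Theory Ser. A} 144:37--79, 2016.

\bibitem{BGM13} A. Bu\v{s}i\'c, V. Gupta and J. Mairesse. Stability of the bipartite matching model. \emph{Adv. Appl. Probab.} 45:351--378, 2013.

\bibitem{BM15} A. Bu\v{s}i\'c and S. Meyn. Approximate optimality with bounded regret in dynamic matching models. arXiv:1411.1044.

\bibitem{CBD19} A. Cadas, A. Bu\v{s}i\'c and J. Doncel. Optimal control of dynamic bipartite matching models. In \emph{Proceedings of VALUETOOLS}, 2019.

\bibitem{CDB22} A. Cadas, J. Doncel and A. Bu\v{s}i\'c. Analysis of an optimal policy in dynamic bipartite matching models. \emph{Performance Evaluation} 154:102286, 2022.

\bibitem{CKW09} R. Caldentey, E. H. Kaplan and G. Weiss. FCFS infinite bipartite matching of servers and customers. \emph{Adv. Appl. Probab.} 41:695--730, 2009.

\bibitem{Chu84} G. V. Chudnovsky. \emph{Contributions to the Theory of Transcendental Numbers}. Math. Surveys Monogr. 19, Amer. Math. Soc., 1984.

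\bibitem{EP22} A. Elvey Price. Enumeration of three quadrant walks with small steps and walks on other $M$-quadrant cones. arXiv:2204.06847.

\bibitem{GW14} I. Gurvich and A. Ward. On the dynamic control of matching queues. \emph{Stochastic Systems} 4:479--523, 2014.

\bibitem{JM24} L. Jean and P. Moyal. Dynamic programming for the stochastic matching model on general graphs: the case of the `N-graph'. arXiv:2402.01803, 2024.

\bibitem{KS84} I. Karatzas and S. E. Shreve. Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM J. Control Optim.} 22:856--877, 1984.

\bibitem{MM16} J. Mairesse and P. Moyal. Stability of the stochastic matching model. \emph{J. Appl. Probab.} 53:1064--1077, 2016.

\bibitem{NBM26} D. D. Nguyen, A. Bu\v{s}i\'c and S. Meyn. Optimality in stochastic matching I: average cost with bounded regret in heavy traffic. arXiv:2612.25502, 2026.

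\bibitem{Put94} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem{RT19} K. Raschel and A. Trotignon. On walks avoiding a quadrant. \emph{Electron. J. Combin.} 26, 2019.

\bibitem{Ris76} R. H. Risch. Implicitly elementary integrals. \emph{Proc. Amer. Math. Soc.} 57:1--7, 1976.

\bibitem{Ros76} M. Rosenlicht. On Liouville's theory of elementary functions. \emph{Pacific J. Math.} 65:485--492, 1976.

\bibitem{Sin77} M. F. Singer. Functions satisfying elementary relations. \emph{Trans. Amer. Math. Soc.} 227:185--206, 1977.

\bibitem{TY26} Y. Teng and Z. Yang. Computational hardness of online stochastic matching. arXiv:2611.23157, 2026.

\bibitem{YV26} C. Yan and S. M. Varma. Impatience makes matching NP-hard. arXiv:2611.20234, 2026.

\end{thebibliography}

\end{document}
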